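# Sharp iteration lower bounds and optimal penalty parameters of the alternating direction method of multipliers for lasso penalized multiplicative regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wan and Chen, *AIMS Math.*, **11** (2026) compute the lasso penalized least product relative error (LPRE) estimator by an alternating direction method of multipliers (ADMM) with two penalty parameters. They leave open how to choose these parameters and how to gain by varying them. We study both questions when the dimension $p$ is much larger than the sample size $n$. Let $\rho$ bound the product of the factors by which the penalties change. For every design, if the tuning and the initial state do not depend on the responses, relative error $\varepsilon$ on all 1-sparse signals requires at least
$$2\arcsin\sqrt{\tfrac{1-\varepsilon}{1+\rho}}\;\sqrt{p/n}-2$$
iterations. For standard Gaussian designs, log errors with a finite second moment and $s$-sparse unit signals, one drop of the penalties attains this bound asymptotically, including its constant, when $p/(n\rho)\to\infty$, $s\log p=o(n)$ and $\varepsilon\in(0,1/2]$ is fixed. We also find the best constant penalties for computing the minimizer itself, under a Gaussian design, a fixed sparse signal, $N(0,\sigma^2)$ log errors and a lasso parameter in the usual range. If $p/n\ge\kappa_n=\exp(\sigma\sqrt{2\log n})$, the optimal number of iterations per digit near the minimizer has order $\sqrt{\kappa_np/n}$. Equal penalties need at least order $\sqrt p$.

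**Keywords:** alternating direction method of multipliers; iteration complexity; lasso; least product relative error; lower bound; multiplicative regression model

**Mathematics Subject Classification:** 62J07, 90C25, 65K05

## 1. Introduction

Positive responses, such as prices and lifetimes, are often described by the multiplicative regression model
$$\tilde Y_i=\exp(X_i^\top\beta^o)\epsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$
Relative error criteria for this model were developed in [2,3], and the LPRE criterion of [3] is smooth and convex. Penalized versions were studied in [5,11], with algorithms based on a quadratic approximation of the loss. Wan and Chen [17] removed the approximation. Their ADMM splits off both the residuals and the coefficients, and it converges for any fixed penalties $\eta_1,\eta_2>0$. They use $\eta_1=\eta_2=5.5$, pose the best choice as an open problem in their Remark 2, and propose varying the penalties in their Section 7.

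Optimal constant penalties are known for classes of quadratic problems and for problems with a smooth, strongly convex term [9,10,14]. As a function of the coefficients, the LPRE loss has no globally Lipschitz gradient, and it is not strongly convex when $p>n$. Worst-case lower bounds for ADMM, such as those in [4,19], use specially constructed instances. For varying penalties, [12] proves convergence when the relative changes are summable, but does not quantify the possible gain.

The closest work is that of Demanet and Zhang [7]. They express the eventual rate of Douglas–Rachford splitting for basis pursuit through a principal angle, and they explicitly leave the initial phase aside. Their local theory is extended in [13]. The same angle appears below, where it controls the initial phase for every design and every penalty schedule. Our proof compares two runs on different data. This idea comes from the hybrid argument for quantum search [1] and its sharp form in [18].

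This paper makes three contributions. First, we prove a nonasymptotic lower bound on the number of iterations in terms of the total variation of the penalties. Second, we show that it is asymptotically exact for Gaussian designs. In that setting, vanishing error costs $(\pi/2+o(1))\sqrt{p/n}$ iterations with constant penalties, and a fixed variation $\rho$ replaces $\pi/2$ by $2\arctan\rho^{-1/2}$. Third, for Gaussian designs, a fixed sparse signal and lognormal errors, we determine the order of the best local convergence rate. It depends on the curvature of the LPRE loss at the largest residuals.

Section 2 describes the model and the algorithm. Section 3 proves the lower bound and its sharpness. Section 4 treats the choice of constant penalties, and Section 5 concludes.

## 2. Models and estimation methods

### 2.1. Model, data, and regularized LPRE estimation

Let $X$ be the $n\times p$ design matrix, $Y_i=\log\tilde Y_i$ and $Z_i=\log\epsilon_i$, so that $Y=X\beta^o+Z$. The lasso penalized LPRE estimator is
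$$\hat\beta\in\arg\min_\beta\ f(Y-X\beta)+\lambda\|\beta\|_1,\qquad f(r)=\frac2n\sum_{i=1}^n\cosh r_i . \tag{2.1}$$

We write $\|\cdot\|$ for the Euclidean norm, $X_S$ for the columns indexed by $S$, and $\sigma_{\min},\sigma_{\max}$ for extreme singular values. Let $P$ be the orthogonal projector onto the row space of $X$, and put
$$\theta_S=\max\{\|Pv\|:\ \operatorname{supp}v\subseteq S,\ \|v\|=1\}.$$
Our probabilistic statements use the following condition.

**(G)** The entries of $X$ are independent $N(0,1)$ variables. The $Z_i$ are independent of $X$ and i.i.d. from a fixed law with $EZ_i^2=\sigma^2\in(0,\infty)$. Moreover, $n\to\infty$ and $p/n\to\infty$.

For $N\ge m$, all singular values of an $N\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ [6]. Under (G), all singular values of $X$ are therefore $(1+o_P(1))\sqrt p$.

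### 2.2. ADMM with varying penalties

Iteration $k\ge1$ uses positive penalties $(\eta_1,\eta_2)=(\eta_{1,k},\eta_{2,k})$. It updates the state $(\alpha,r,u_1,u_2)$ by
$$\begin{aligned}
\beta^+&=\arg\min_\beta\ \eta_1\|X\beta-Y+r+u_1/\eta_1\|^2+\eta_2\|\beta-\alpha+u_2/\eta_2\|^2,\\
\alpha^+&=\operatorname{soft}(\beta^++u_2/\eta_2,\ \lambda/\eta_2),\\
r^+&=\arg\min_{r}\ f(r)+\tfrac{\eta_1}2\|r+X\beta^+-Y+u_1/\eta_1\|^2,\\
u_1^+&=u_1+\eta_1(X\beta^+-Y+r^+),\qquad u_2^+=u_2+\eta_2(\beta^+-\alpha^+),
\end{aligned}\tag{2.2}$$
where soft denotes soft thresholding. With constant penalties, this is (4.5)–(4.9) of [17]. The estimate after $k$ iterations is the sparse iterate $\alpha^{(k)}$. We measure the variation of the penalties by
$$V_k=\prod_{l=0}^{k-1}\gamma_l,\qquad \gamma_0=1,\qquad \gamma_l=\max_{j=1,2}\max\Big\{\frac{\eta_{j,l+1}}{\eta_{j,l}},\frac{\eta_{j,l}}{\eta_{j,l+1}}\Big\}\quad(l\ge1).$$
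Constant penalties have $V_k=1$. Summable relative changes correspond to $\sup_kV_k<\infty$.

### 2.3. The projection form of an iteration

We use the standard correspondence with Douglas–Rachford splitting [8]. For the current penalties, set $\nu=\sqrt{\eta_1/\eta_2}$ and
$$x=(\alpha,\nu r),\quad w=\Big(\frac{u_2}{\eta_2},-\frac{\nu u_1}{\eta_1}\Big),\quad A=(X,\nu^{-1}I_n),\quad g(x)=\frac{\lambda\|\alpha\|_1+f(r)}{\eta_2}.$$
Let $\Pi=A^\top(AA^\top)^{-1}A$ and $b=A^\top(AA^\top)^{-1}Y$.

The first update in (2.2) projects $x-w$ onto the affine space $\{v:Av=Y\}=\{(\beta,\nu(Y-X\beta))\}$. The result is $v=(I-\Pi)(x-w)+b$. The other updates are $x^+=\operatorname{prox}_g(v+w)$ and $w^+=w+v-x^+$. Hence
$$x^++w^+=(I-\Pi)x+\Pi w+b,\qquad w^+\in\partial g(x^+). \tag{2.3}$$

A subscript $S\subseteq\{1,\dots,p\}$ on a vector sets all its other coordinates to zero. We record three facts.

* **(F1)** The function $g$ is convex and separable. Thus $w\in\partial g(x)$ and $w'\in\partial g(x')$ imply $(x_j-x_j')(w_j-w_j')\ge0$ for every $j$.
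* **(F2)** Changing from the penalties of iteration $l$ to those of iteration $l+1$ leaves $\alpha$ unchanged. It multiplies each other coordinate of $(x,w)$ by a positive factor of at most $\gamma_l$.
* **(F3)** The vector $\Pi x$ is the shortest solution of $Az=Ax$. Thus $\|\Pi(\alpha,\nu r)\|\le\|v\|$ whenever $Xv=X\alpha+r$. In particular $\|\Pi(\alpha,0)\|\le\|P\alpha\|$, and transposition gives $\|(\Pi z)_S\|\le\theta_S\|z\|$ for all $z$.

**Lemma 2.1.** *Suppose that $x^++w^+=(I-\Pi)x+\Pi w+e$, where $\Pi e=e$, and that $x_jw_j\ge0$ and $x_j^+w_j^+\ge0$ for all $j$. Put $a=\|x_S\|$ and $R=(\|x-x_S\|^2+\|w\|^2)^{1/2}$, and define $a_+,R_+$ likewise. Then*
$$a_+\le a+\theta_S(R+\|e\|),\qquad a_+^2+R_+^2\le a^2+(R+\|e\|)^2 .$$

*Proof.* Let $\tilde x=x-x_S$. The sign conditions give $\|w-\tilde x\|\le R$ and $a_+\le\|(x^++w^+)_S\|$. Since
$$x^++w^+=(I-\Pi)x_S+\Pi(w-\tilde x+e),$$
the first inequality follows from (F3). For the second,
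$$a_+^2+R_+^2\le\|x^++w^+\|^2\le a^2+\|\tilde x\|^2+(\|w\|+\|e\|)^2\le a^2+(R+\|e\|)^2.\qquad\square$$

## 3. Iteration complexity

For $\rho\ge1$ and $0\le\varepsilon<1$, define
$$t(\rho,\varepsilon)=2\arcsin\sqrt{\frac{1-\varepsilon}{1+\rho}} .$$
In particular, $t(\rho,0)=2\arctan\rho^{-1/2}\le\pi/2$.

### 3.1. Lower bounds

The first lemma solves an extremal problem in the plane. Its rotations will represent iterations, and its stretches will represent changes of penalty.

**Lemma 3.1.** *Start at $(1,0)$ and apply finitely many operations of two kinds: counterclockwise rotations, whose angles sum to at most $t<t(\rho,0)$, and stretches $(\xi,\zeta)\mapsto(\xi,\gamma\zeta)$ with $\gamma\ge1$, whose factors have product at most $\rho$. Then the endpoint satisfies*
$$\xi\ge1-(1+\rho)\sin^2(t/2)>0. \tag{3.1}$$
*Moreover, $\zeta$ and $\xi^2+\zeta^2$ are nondecreasing along the path.*

*Proof.* The last assertion follows by applying (3.1) to every initial piece of the path. We prove (3.1) by induction on the number of stretches, and may assume that the total angle equals $t$.

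Suppose there is at most one stretch, with factor $\gamma$, between rotations through $t_1$ and $t_2$. Since $\sin t_1\sin t_2\le\sin^2(t/2)$,
$$\xi=\cos t-(\gamma-1)\sin t_1\sin t_2\ge\cos t-(\rho-1)\sin^2(t/2),$$
which is (3.1).

Otherwise, take two consecutive stretches $\gamma,\gamma'$, separated by a rotation through $\phi$. Let $(\xi_0,\zeta_0)$ be the point reached before them. Let $(\xi_1,-\zeta_1)$ be the first row of the product of the operations after them. Transposing and reflecting in the first axis shows that $(\xi_1,\zeta_1)$ results from applying those operations to $(1,0)$ in reverse order. By induction, all four numbers are nonnegative. The final first coordinate is
$$(\xi_0\xi_1-\gamma\gamma'\zeta_0\zeta_1)\cos\phi-(\gamma\zeta_0\xi_1+\gamma'\xi_0\zeta_1)\sin\phi .$$
With $\gamma\gamma'$ fixed, this is concave in $\gamma$. Its minimum therefore has $\gamma=1$ or $\gamma'=1$, which removes one stretch. □

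The next lemma compares the inequalities of Lemma 2.1 with such a path.

**Lemma 3.2.** *Let $\theta>0$, $a_0=0$ and $U_0=\theta$. Suppose that nonnegative numbers $a_l,U_l$ satisfy*
$$a_l\le a_{l-1}+\theta\gamma_{l-1}U_{l-1},\qquad a_l^2+(U_l-\theta)^2\le a_{l-1}^2+\gamma_{l-1}^2U_{l-1}^2$$
*for $1\le l\le k$. If $V_k\le\rho$ and $t=(k+2)\theta<t(\rho,0)$, then $a_k\le(1+\rho)\sin^2(t/2)$.*

*Proof.* Set $(\xi_0,\zeta_0)=(1,2\theta)$. Obtain $(\xi_l,\zeta_l)$ from its predecessor by a stretch $\gamma_{l-1}$, followed by a rotation through $\phi=2\arctan(\theta/2)\le\theta$. The starting point is the rotation of $(1,0)$ through $\arctan2\theta\le2\theta$, multiplied by a factor exceeding one. Lemma 3.1 therefore gives
$$\xi_l\ge1-(1+\rho)\sin^2(t/2)>0,\qquad\zeta_l\ge2\theta,\qquad\xi_l^2+\zeta_l^2\ge1. \tag{3.2}$$
It suffices to prove by induction that
$$1-a_l\ge\xi_l,\qquad U_l\le(1-a_l)\zeta_l/\xi_l. \tag{3.3}$$

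This holds for $l=0$. Assume it for $l-1$, and put
$$a=a_{l-1},\qquad\mu=\frac{1-a}{\xi_{l-1}}\ge1,\qquad\bar U=\mu\gamma_{l-1}\zeta_{l-1}\ge\gamma_{l-1}U_{l-1}.$$
Define $(1-a_*,U_*)=\mu(\xi_l,\zeta_l)$. This point is the rotation of $(1-a,\bar U)$ through $\phi$. Since $\tan(\phi/2)=\theta/2$,
$$a_*-a=\tfrac\theta2(\bar U+U_*),\qquad U_*-\bar U=\tfrac\theta2(2-a-a_*).$$
It follows that $0\le a\le a_*<1$ and $0\le U_*-\bar U\le\theta$. Thus $a_l\le a+\theta\bar U\le a_*$, which proves the first part of (3.3).

Rotation preserves length, so
$$a_*^2+(U_*-\theta)^2=a^2+\bar U^2+\theta(\theta+\bar U-U_*)\ge a_l^2+(U_l-\theta)^2 .$$
The Cauchy–Schwarz inequality then gives
$$U_l\le U_*+\frac{a_*}{U_*-\theta}(a_*-a_l).$$
By (3.2),
$$U_*(U_*-\theta)\ge U_*^2/2\ge a_*(2-a_*)/2\ge a_*(1-a_*).$$
Consequently,
$$U_l\le U_*+\frac{U_*}{1-a_*}(a_*-a_l)=(1-a_l)\frac{\zeta_l}{\xi_l}.\qquad\square$$

We can now bound how quickly the iterates react to the data.

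**Theorem 3.1.** *Run (2.2) on two response vectors with $Y-Y'=Xv$, using the same design, $\lambda$, penalties and initial state. Let $\theta,B>0$ satisfy $\theta\ge\theta_S$ and $\|Pv\|\le\theta B$. If $V_k\le\rho$ and $t=(k+2)\theta<t(\rho,0)$, then*
$$\|\alpha_S^{(k)}(Y)-\alpha_S^{(k)}(Y')\|\le(1+\rho)\sin^2(t/2)\,B. \tag{3.4}$$

*Proof.* Subtract the two copies of (2.3) and divide by $B$. The differences vanish initially. By (F1)–(F3), they satisfy the assumptions of Lemma 2.1 at each iteration, with $e=\Pi(v,0)/B$ and $\|e\|\le\theta$.

Let $a_l,R_l$ be the resulting quantities at the end of iteration $l$, and put $U_l=R_l+\theta$. By (F2), the next change of penalties preserves $a_l$ and multiplies $R_l$ by at most $\gamma_l$. Lemma 3.2 applies. □

**Corollary 3.1.** *For every $n\times p$ design there is a coordinate $j$ with the following property. Fix any $Z$, any amplitude $M>0$, any $\lambda$, any initial state and any penalties with $V_k\le\rho$. If $\|\alpha^{(k)}-\beta^o\|\le\varepsilon\|\beta^o\|$ for both signals $\beta^o=\pm Me_j$, where $e_j$ is the $j$th unit vector, then*
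$$k\ge t(\rho,\varepsilon)\sqrt{p/n}-2 .$$

*Proof.* Since $\sum_jP_{jj}\le n$, some $j$ has $\theta_{\{j\}}\le\theta:=\sqrt{n/p}$. The $j$th coordinates of the two outputs differ by at least $2M(1-\varepsilon)$. If $(k+2)\theta<t(\rho,\varepsilon)$, this contradicts (3.4) with $B=2M$. □

The next result allows tuning that depends on the responses. It also covers warm starts that satisfy the constraints.

**Proposition 3.1.** *Let $X$ have full row rank and $X_S\ne0$, and put $\theta=\sigma_{\max}(X_S)/\sigma_{\min}(X)$. Let $\lambda$ and the penalties depend arbitrarily on the data, subject to $V_k\le\rho$.*

*(i) If the initial state is zero and $t=(k+2)\theta<t(\rho,0)$, then*
$$\|\alpha_S^{(k)}\|\le(1+\rho)\sin^2(t/2)\,\|Y\|/\sigma_{\max}(X_S).$$

*(ii) Suppose that $\operatorname{supp}\alpha^{(0)}\subseteq S$, $r^{(0)}=Y-X\alpha^{(0)}$ and the initial multipliers vanish. With $B_0=\|\alpha^{(0)}\|+\|r^{(0)}\|/\sigma_{\max}(X_S)$,*
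$$\Big\|\alpha_S^{(k)}-\operatorname{soft}\Big(\alpha^{(0)},\sum_{l\le k}\lambda/\eta_{2,l}\Big)\Big\|\le\rho k(k+1)\theta^2B_0 .$$

*Proof.* We have $\theta\ge\theta_S$. For (i), fix the realized tuning and apply Theorem 3.1 with $Y'=0$. The run on $Y'$ stays at zero.

For (ii), define a comparison sequence from the same initial state by $x'^+=\operatorname{prox}_g(x')$ and $w'^+=x'-x'^+$, rescaled as in (F2). Its $\alpha$-block is the displayed soft threshold. Feasibility gives $b=\Pi x^{(0)}$ in every scaling. The differences between the two sequences therefore satisfy Lemma 2.1 with
$$e=\Pi(x^{(0)}-x'+w').$$

Each coordinate of $\alpha'$ and $r'$ moves monotonically toward zero. In the scaling of iteration $l$, this gives $|x_j^{(0)}-x'_j|\le|x_j^{(0)}|$ and $|w'_j|\le\gamma_{l-1}|x_j^{(0)}|$. Hence $\|e\|\le2\gamma_{l-1}\theta B_0$ by (F3).

For $N_l=(a_l^2+R_l^2)^{1/2}$, Lemma 2.1 and induction yield
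$$\max\{N_l,\ (a_l-a_{l-1})/\theta\}\le\gamma_{l-1}(N_{l-1}+2\theta B_0)\le2l\theta B_0V_l .$$
Summing the increments of $a_l$ proves (ii). □

**Remark 1.** Under (G), with $|S|\log p=o(n)$ and $\|\beta^o\|$ fixed, Proposition 3.1 has $\theta=(1+o_P(1))\sqrt{n/p}$, and $\|Y\|/\sigma_{\max}(X_S)$ tends in probability to $(\|\beta^o\|^2+\sigma^2)^{1/2}$. From the zero state, tuning with hindsight can therefore improve only the constant in the lower bound. Likewise, a variable omitted by a bounded sparse start as in (ii) keeps a vanishing coefficient for $o(\sqrt{p/(n\rho)})$ iterations. The proofs apply unchanged to the weighted lasso, and the weights in Proposition 3.1 may depend on the data.

### 3.2. A schedule that attains the bound

Equality in Lemma 3.1 occurs for one stretch halfway along the path. This suggests lowering the penalties once, halfway through the run.

**Theorem 3.2.** *Assume (G), and let $\beta^o$ be an $s$-sparse unit vector. Put*
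$$\delta=n/p,\qquad\varphi=\arcsin\sqrt\delta,\qquad\lambda=30(1+\sigma)\sqrt{\log p/n}.$$
*Let the integer $m\ge1$ and the number $\rho\ge1$ satisfy $\rho m^2\delta\le1$. Start from zero. Use $\eta_1=\eta_2=1/(m\delta)$ for $m$ iterations, and then $\eta_1=\eta_2=1/(\rho m\delta)$ for $m$ iterations. With probability tending to one, uniformly in $\beta^o,m,\rho$,*
$$\|\alpha^{(2m)}-a\beta^o\|\le12\sqrt s\,\lambda,\qquad 1-a=(\cos\varphi)^{2m}\{1-(1+\rho)\sin^2m\varphi\}. \tag{3.5}$$

*Proof.* Write $\eta^{(l)}$ for the common penalty at iteration $l$. Here $A=(X,I)$ does not change. Define
$$x^o=(\beta^o,0),\qquad G=\Pi x^o-\delta x^o,\qquad h=A^\top(AA^\top)^{-1}Z,$$
so that $b=\Pi x^o+h$. Subscripts $\alpha$ and $r$ denote the two blocks.

*Step 1: a good event.* We show that, with probability tending to one,
$$\max\{\|G_\alpha\|_\infty,\ \|h_\alpha\|_\infty,\ \|G_r\|,\ \|h_r\|\}\le\delta\lambda/6. \tag{3.6}$$
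The last two norms are at most $(\|X\beta^o\|+\|Z\|)/\sigma_{\min}^2(X)=O_P(\delta n^{-1/2})$.

Let $q=X^\top(XX^\top+I)^{-1}X\beta^o$, so that $G_\alpha=q-\delta\beta^o$. With probability tending to one, $\|q\|\le2\sqrt\delta$ and $\|h_\alpha\|\le2\sigma\sqrt\delta$. By rotational invariance, $h_\alpha$ has a uniform direction in $\mathbb R^p$. The component $q^\perp$ of $q$ orthogonal to $\beta^o$ has a uniform direction in that hyperplane.

A uniform unit vector $u$ in a $d$-dimensional subspace satisfies $\Pr(|u_j|>t)\le2e^{-dt^2/2}$. A union bound with $t=2\sqrt{\log p/p}$ gives, with probability tending to one,
$$\|q^\perp\|_\infty\le4\delta\sqrt{\log p/n},\qquad\|h_\alpha\|_\infty\le4\sigma\delta\sqrt{\log p/n}.$$

Finally, $\langle q,\beta^o\rangle$ lies between $(1-\sigma_{\min}^{-2}(X))\|P\beta^o\|^2$ and $\|P\beta^o\|^2$. The latter has the $\mathrm{Beta}(n/2,(p-n)/2)$ law, so $\langle q,\beta^o\rangle=\delta+O_P(\delta n^{-1/2})$. This proves (3.6).

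*Step 2: a reference sequence.* Set $\bar x=ax^o$ and $\bar w=cG+\tau h$. Start from $a=c=\tau=0$, and update by
$$c^+=1-a+(1-\delta)c,\qquad a^+=a+\delta c^+,\qquad\tau^+=\tau+1.$$
When the penalty drops, multiply $c$ and $\tau$ by $\rho$. Since $\Pi G=(1-\delta)\Pi x^o$, this sequence satisfies the linear equation in (2.3) exactly.

Each update rotates $(1-a,\ c\sin\varphi\cos\varphi)$ through $\varphi$ and multiplies it by $\cos\varphi$. After $m+j$ updates, $0\le j\le m$, we therefore have
$$1-a=(\cos\varphi)^{m+j}(\cos m\varphi\cos j\varphi-\rho\sin m\varphi\sin j\varphi).$$
For $j=m$ this is the value in (3.5). Since $|\sin j\varphi|\le j\sqrt\delta$, we also have $|1-a|\le1+\rho m^2\delta\le2$ throughout. Thus $|c|\le2\tau$, and at iteration $l\le2m$,
$$\eta^{(l)}\tau=\sum_{j\le l}\eta^{(j)}\le2/\delta .$$

On the event (3.6), it follows that $\|\eta^{(l)}\bar w_\alpha\|_\infty\le\lambda$ and $\|\eta^{(l)}\bar w_r\|\le\lambda$. The vector $\bar x$ has at most $s$ nonzero coordinates, and $\nabla f(0)=0$. Hence
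$$\operatorname{dist}(\bar w,\partial g(\bar x))\le\Delta_l:=3\sqrt s\,\lambda/\eta^{(l)} .$$

*Step 3: comparison.* Let $N$ be the distance between $(x,w)$ and $(\bar x,\bar w)$ before iteration $l$, and let $N_+$ be that distance after it. The common linear equation gives
$$\|(x^+-\bar x^+)+(w^+-\bar w^+)\|\le N.$$
Monotonicity of $\partial g$ gives $\langle x^+-\bar x^+,w^+-\bar w^+\rangle\ge-N_+\Delta_l$. Thus $N_+^2\le N^2+2N_+\Delta_l$, and so $N_+\le N+2\Delta_l$.

The drop multiplies the distance by at most $\rho$. The final distance is therefore at most
$$2\rho m\Delta_1+2m\Delta_{2m}=12\sqrt s\,\lambda\rho m^2\delta\le12\sqrt s\,\lambda.\qquad\square$$

Let $k^*(\rho,\varepsilon)$ be the least $k$ for which some choice of $\lambda$, initial state and penalties with $V_k\le\rho$ gives
$$\Pr(\|\alpha^{(k)}-\beta^o\|\le\varepsilon)\ge2/3\quad\text{for every $s$-sparse unit vector }\beta^o .$$
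The choice may depend on $X$, but not on $Y$ or $\beta^o$.

**Theorem 3.3.** *Assume (G), $s\ge1$, $s\log p=o(n)$ and $p/(n\rho)\to\infty$. There is a constant $C_0$, depending only on $\sigma$, such that if*
$$C_0\big(\sqrt{s\log p/n}+\sqrt{n/p}\big)\le\varepsilon\le1/2,$$
*then*
$$k^*(\rho,\varepsilon)=(1+o(1))\,t(\rho,\varepsilon)\sqrt{p/n}.$$

*Proof.* Here $t(\rho,\varepsilon)$ has order $\rho^{-1/2}$, so the right side tends to infinity.

For the lower bound, couple the signals $\pm e_1$ through the same $(X,Z)$. With probability at least $1/3$, both runs succeed. On that event, the argument of Corollary 3.1 gives $(k+2)\theta_{\{1\}}\ge t(\rho,\varepsilon)$. The beta law above gives $\theta_{\{1\}}=(1+o_P(1))\sqrt{n/p}$.

For the upper bound, take $\lambda$ from Theorem 3.2 and put $\varepsilon'=\varepsilon-12\sqrt s\lambda$. Choose $C_0$ so that $\varepsilon'\ge2\varphi$. Set
$$m=\Big\lceil\frac{t(\rho,\varepsilon')}{2\varphi}\Big\rceil,\qquad\rho'=\max\{1,\min(\rho,\cot^2m\varphi)\}.$$

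If $m\varphi\le\pi/4$, then
$$0\le1-(1+\rho')\sin^2m\varphi\le\varepsilon',\qquad\rho'm^2\delta\le(m\varphi\cot m\varphi)^2\le1.$$
Otherwise $\pi/4<m\varphi\le\pi/4+\varphi$. For large $n$ this gives $\rho'=1$, $m^2\delta\le1$ and $|\cos2m\varphi|\le2\varphi\le\varepsilon'$.

In both cases, Theorem 3.2 with $\rho'$ gives error at most $\varepsilon$. Since $\varepsilon-\varepsilon'\to0$, we have $2m=(1+o(1))t(\rho,\varepsilon)\sqrt{p/n}$. □

**Remark 2.** When $p\ge n^2$, the tolerance can have the usual oracle order $\sqrt{s\log p/n}$. Its cost is then $(2\arctan\rho^{-1/2})(1+o(1))\sqrt{p/n}$ iterations. Some restriction on the variation is necessary: Theorem 3.2 with $m=1$ and $\rho=p/n-1$ reaches the oracle order in two iterations. These runs stop at a prescribed time, and their output need not be the minimizer $\hat\beta$.

## 4. Choice of constant penalty parameters

We now study convergence to $\hat\beta$ itself. Let $S$ be its support, $s=|S|$ and $\hat r=Y-X\hat\beta$. Assume
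$$1\le s<n,\qquad\operatorname{rank}X_S=s,\qquad\|X_{S^c}^\top\nabla f(\hat r)\|_\infty<\lambda. \tag{4.1}$$
Put $d_i=(2/n)\cosh\hat r_i$ and $D=\operatorname{diag}(d_i)$. Order these values as $d_{(1)}\ge\dots\ge d_{(n)}$.

With constant penalties, (2.3) is an iteration in $z=x+w$, where $x=\operatorname{prox}_g(z)$. Under (4.1), it is smooth near its fixed point, with Jacobian
$$T=(I-\Pi)J+\Pi(I-J).$$
Here $J$ is diagonal, with entries $1$ on $S$, $0$ on $S^c$, and $\eta_1/(\eta_1+d_i)$ on the residual block.

Let $\Gamma$ be one minus the spectral radius of $T$. For a smooth iteration, a spectral radius below one equals the worst asymptotic root convergence factor [15, Section 10.1]. Thus $1/\Gamma$ gives the order of the number of iterations per digit.

Let $h_-\le h_+$ and $q_-\le q_+$ be the extreme eigenvalues of
$$H=X_S^\top DX_S\qquad\text{and}\qquad Q=I/\eta_1+XX^\top/\eta_2,$$
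respectively, and put $\chi=d_{(s)}/d_{(s+1)}$.

**Lemma 4.1.** *Under (4.1), for all $\eta_1,\eta_2>0$,*
$$0<\Gamma\le\min\Big\{\frac{d_{(s)}}{\eta_1},\ \frac{4\chi^2}{q_-d_{(s)}},\ 32\chi^2\frac{q_+}{q_-}\frac{h_+}{\eta_2}\Big\}. \tag{4.2}$$
*If $\eta_1\le2/n$, then also*
$$\Gamma\ge\min\Big\{\frac1{16q_+d_{(1)}},\ \frac{h_-}{4\eta_2}\Big\}. \tag{4.3}$$

*Proof. Step 1: a symmetric pencil.* The number $1/(1+\omega)$ is an eigenvalue of $T$ exactly when
$$K(\omega):=(I-2\Pi)\{(1+\omega)T-I\}=-\Lambda+(1-\omega)\Pi,\qquad\Lambda=I-(1+\omega)J,$$
is singular. For real $\omega$, this matrix is symmetric.

On the range of $\Pi$, the quadratic form of $K(0)$ is $z^\top Jz$. It is positive definite there, because a nonzero $z=A^\top y$ has a nonzero residual block. On $\ker\Pi$ the form is $-z^\top(I-J)z$, which is negative definite because $X_S$ is injective. Thus $K(0)$ is nonsingular and has exactly $n$ positive eigenvalues.

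Also $2T-I=(I-2\Pi)(2J-I)$ is a contraction. Every eigenvalue $\zeta$ of $T$ therefore satisfies $|2\zeta-1|\le1$ and $\zeta\ne1$. Hence $\Gamma>0$.

The diagonal entries of $\Lambda$ on the three blocks are $-\omega$, $1$ and $(d_i-\omega\eta_1)/(d_i+\eta_1)$. Suppose that $\omega\notin\{0,\pm1\}$ and $\omega\eta_1\ne d_i$ for all $i$. The two Schur complements of
$$\begin{pmatrix}-\Lambda&A^\top\\A&-AA^\top/(1-\omega)\end{pmatrix}$$
are $K(\omega)$ and $(1+\omega)\eta_2F(\omega)$, where
$$F(\omega)=(D-\omega\eta_1I)^{-1}-\frac{X_SX_S^\top}{\omega\eta_2}-\frac{\omega}{1-\omega^2}Q .$$
So $K(\omega)$ and $F(\omega)$ are singular together.

Write $n_+$ for the number of positive eigenvalues, and let $I_\omega=\{i:d_i<\omega\eta_1\}$. For $0<\omega<1$, additivity of inertia gives
$$n_+(K(\omega))=s+|I_\omega|+n_+(F(\omega)). \tag{4.4}$$
If this count differs from $n$, then $K$ is singular somewhere in $(0,\omega]$, and $\Gamma\le\omega$. For $\omega\ge1$, that conclusion is trivial.

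*Step 2: proof of (4.2).* In each of the following three arguments, let $\omega$ decrease to its stated threshold, avoiding the excluded values.

First take $\omega>d_{(s)}/\eta_1$. Then $|I_\omega|\ge n-s+1$, so (4.4) exceeds $n$. This proves the first bound.

Next take $\omega>2/(q_-d_{(s+1)})$. If $\omega\eta_1>d_{(s+1)}/2$, the first bound gives $\Gamma\le2\chi\omega$. Otherwise, $I_\omega$ is disjoint from the indices of the $s+1$ largest $d_i$. On the union of these two sets, $(d_i-\omega\eta_1)^{-1}\le2/d_{(s+1)}$. Thus $F(\omega)$ is negative definite on the corresponding coordinate subspace, and (4.4) is at most $n-1$. This proves the second bound.

Finally take $\omega>2h_+/\eta_2$. If $\omega>1/2$, then $\Gamma\le2\omega$. If $\omega q_+d_{(s)}>1/4$, the second bound gives $\Gamma\le16\chi^2(q_+/q_-)\omega$. In the remaining case, let $y\ne0$ vanish on $I_\omega$ and on the indices of the $s-1$ largest $d_i$. Since $X_SX_S^\top\preceq h_+D^{-1}$,
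$$y^\top F(\omega)y\ge\big(1-\tfrac12-\tfrac13\big)y^\top D^{-1}y>0.$$
Then (4.4) is at least $n+1$, which proves the third bound.

*Step 3: proof of (4.3).* Now $\eta_1\le\min_id_i$. Put
$$\omega_0=\min\{1/(8q_+d_{(1)}),\ h_-/(2\eta_2)\}\le1/8 .$$
Write a nonzero eigenvalue as $\zeta=1/(1+\omega)$. Step 1 gives $\operatorname{Re}\omega\ge0$ and $\omega\ne0$. If $|\omega|\ge1/2$, then $|\zeta|\le2/\sqrt5<1-\omega_0/2$.

Otherwise, $F(\omega)y=0$ for some complex $y\ne0$. Set
$$\pi_i=\frac{|y_i|^2}{|d_i-\omega\eta_1|^2},\qquad\mu=\frac{y^*Qy}{|1-\omega^2|^2}.$$
The equation $y^*F(\omega)y=0$ becomes
$$\sum_i\pi_id_i=\omega\mu+\bar\omega\Big(\eta_1\sum_i\pi_i+\frac{\|X_S^\top y\|^2}{|\omega|^2\eta_2}-|\omega|^2\mu\Big).$$
If $\omega$ is not real, taking imaginary parts shows that the bracket equals $\mu$. Therefore
$$2\mu\operatorname{Re}\omega=\sum_i\pi_id_i\ge\frac{4\|y\|^2}{9d_{(1)}}.$$
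Since $\mu\le\frac{16}9q_+\|y\|^2$, we obtain $\operatorname{Re}\omega\ge\omega_0$.

Suppose instead that $0<\omega<\omega_0$. The matrix
$$E=(D-\omega\eta_1I)^{-1}-\omega Q/(1-\omega^2)$$
satisfies $0\prec E\preceq2D^{-1}$. The equation $F(\omega)y=0$ then makes $X_S^\top y$ a nonzero eigenvector of $X_S^\top E^{-1}X_S\succeq H/2$, with eigenvalue $\omega\eta_2<h_-/2$. This is impossible.

In every case $|\zeta|\le1-\omega_0/2$, which is (4.3). □

**Theorem 4.1.** *Assume (G) with $Z_i\sim N(0,\sigma^2)$, and let $\kappa_n=\exp(\sigma\sqrt{2\log n})$. Let the number $s\ge1$ and the values of the nonzero coefficients of $\beta^o$ be fixed. There are positive constants $c,C,C_1$, depending only on $\sigma$, for which the following holds. If*
$$C_1\sqrt{\log p/n}\le\lambda=o\big((\log n)^{-1/2}\big),$$
*then, with probability tending to one, (4.1) holds and, simultaneously for all $\eta_1,\eta_2>0$,*
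$$\frac1\Gamma\ge c\,\Psi,\qquad\Psi=\eta_2+\frac{\kappa_np}{n\eta_2}+\frac{\kappa_n}{n\eta_1}+\frac{n\eta_1}{\kappa_n}. \tag{4.5}$$
*On the same event, $1/\Gamma\le C\Psi$ whenever $\eta_1\le2/n$.*

*In particular, if $p/n\ge\kappa_n$, the infimum of $1/\Gamma$ over all constant penalties has order $\sqrt{\kappa_np/n}$. This order is attained by*
$$\eta_1=1/n,\qquad\eta_2=\sqrt{\kappa_np/n}.$$
*Every choice with $\eta_1=\eta_2$ has $1/\Gamma\ge2c\sqrt p$.*

*Proof.* We use the primal–dual witness construction of [16]. Let $S=\operatorname{supp}\beta^o$. Let $\tilde\beta$ minimize (2.1) over vectors supported on $S$, and let $\tilde r$ be its residual.

With probability tending to one, the restricted Hessian is everywhere at least $(2/n)X_S^\top X_S\succeq I$. Hence
$$\|\tilde\beta-\beta^o\|\le\|X_S^\top\nabla f(Z)\|+\lambda\sqrt s=O_P(\lambda).$$
The largest row norm of $X_S$ is $O_P(\sqrt{\log n})$, so $\max_i|\tilde r_i-Z_i|=o_P(1)$. With probability tending to one, $\tilde\beta$ therefore has support $S$ and $\|\nabla f(\tilde r)\|^2\le C_2/n$, where $C_2=5E\cosh^2Z_1$.

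The vector $\tilde r$ is independent of $X_{S^c}$. A Gaussian union bound gives
$$\|X_{S^c}^\top\nabla f(\tilde r)\|_\infty\le2\sqrt{C_2\log p/n}<\lambda$$
with probability tending to one, provided $C_1>2\sqrt{C_2}$. The Karush–Kuhn–Tucker conditions now show that $\tilde\beta$ is the unique minimizer $\hat\beta$, and that (4.1) holds.

Uniformly in $i$, we have $nd_i=(2+o_P(1))\cosh Z_i$. The law of large numbers gives $H\to2(E\cosh Z_1)I_s$ in probability. The $s+1$ largest values of $|Z_i|$ all equal $\sigma\sqrt{2\log n}+o_P(1)$. Consequently,
$$d_{(j)}=(1+o_P(1))\frac{\kappa_n}n\quad(j\le s+1),\qquad q_\pm=(1+o_P(1))\Big(\frac1{\eta_1}+\frac p{\eta_2}\Big),$$
where the second relation is uniform in the penalties. Substitution into Lemma 4.1 proves both bounds on $1/\Gamma$.

The first two terms of $\Psi$ sum to at least $2\sqrt{\kappa_np/n}$. When $p/n\ge\kappa_n$, the stated penalties give $\Psi\le4\sqrt{\kappa_np/n}$. When $\eta_1=\eta_2$, the second and fourth terms have product $p$, so their sum is at least $2\sqrt p$. □

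**Remark 3.** The factor $\kappa_n$ measures the curvature of the LPRE loss at the largest residuals. It has no counterpart for a quadratic loss, where $D$ is a multiple of the identity. When $p/n\ge\kappa_n$, tying the two penalties together costs a factor of at least order $\sqrt{n/\kappa_n}$ relative to the best choice.

## 5. Conclusions

For $p\gg n$, we have determined how much the penalty parameters can accelerate the ADMM of [17]. The lower bound for reaching statistical accuracy holds for every design, and for Gaussian designs a single drop attains it with the exact constant. Under the assumptions of Theorem 4.1, fast convergence to the LPRE minimizer requires penalties of different orders.

These results concern the exact updates (2.2). They do not cover the modified multiplier step in Section 4.4 of [17], and they do not conflict with the simulations there, which have $p/n\le4$. The exact constant for tuning that depends on the responses remains open, as does a matching schedule for correlated designs.
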